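# On the number of variables in linear bilevel reformulations of the efficient set

Claude

*Autonomous unpublished manuscript*

Fülöp represented the efficient set of a linear multicriteria problem in $n$ variables as a projection of the feasible set of a linear bilevel problem with $2n$ variables and no coupling constraints. We prove lower bounds for all representations by such bilevel problems. If the efficient solutions can be lifted continuously to feasible solutions, as in his construction, then $2n$ variables are necessary in the worst case for every $n\ge3$. Without the lifting requirement, we determine for an explicit family, up to a polynomial factor, how many constraints are needed with a given number of auxiliary variables. It follows that a general reformulation of polynomial size needs $\Omega(n)$ auxiliary variables.

bilevel programming; multiobjective programming; extended formulations; lower bounds

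## 1. Introduction

This paper asks how large a linear bilevel problem must be in order to describe an efficient set. We start from the multicriteria problem

$$\max\ Cx\ \text{ s.t. }\ x\in P, \tag{1.1}$$

where $C$ has $k$ rows and the polyhedron $P\subseteq R^n$ is given by $m$ inequalities. A point $x'$ dominates $x$ if $Cx'\ge Cx$ and $Cx'\ne Cx$. The efficient set $E$ consists of the points of $P$ that no point of $P$ dominates. We assume that it is nonempty.

In the bilevel problem, a leader chooses $u\in R^{n_1}$ and a follower then solves

$$\max_v\ c^Tv\ \text{ s.t. }\ A_1u+A_2v\le b, \tag{1.2}$$

where $v\in R^{n_2}$ and $b\in R^M$. The feasible set $S$ consists of the pairs $(u,v)$ in which $v$ is optimal for (1.2). This is the model of Fülöp [5]. Constraints on $u$ alone may be included in (1.2). There are no coupling constraints, that is, no further conditions imposed by the leader on the follower's answer.

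A *reformulation* of $E$ is a problem (1.2) together with an affine map

$$\pi(u,v)=\pi_0+T_1u+T_2v\quad\text{such that}\quad \pi(S)=E. \tag{1.3}$$

Its data may be arbitrary real numbers. It has $M$ constraints and $n_1+n_2-n$ *auxiliary variables*. A *lifting* is a map $\psi:E\to S$ with $\pi(\psi(x))=x$ for all $x\in E$. A reformulation turns the maximization of any $d^Tx$ over $E$ into a bilevel problem whose lower level does not depend on $d$.

Fülöp [5, Proposition 3.1] proved that

$$\max_v\ e^TCv\ \text{ s.t. }\ u\in P,\ \ v\in P,\ \ Cv\ge Cu, \tag{1.4}$$

with $\pi(u,v)=v$, is a reformulation, and that $x\mapsto(x,x)$ is a lifting. Here $e$ is the vector of ones. His construction doubles the number of variables, and we examine whether this can be avoided.

Later work has addressed other aspects of the equivalence. Löhne [10] saved one objective in the passage from bilevel to multicriteria problems by using a general ordering cone. Löhne and Weißing [11] related multicriteria problems to polyhedral projection. Basu, Ryan and Sankaranarayanan [1] characterized the sets representable by bilevel problems when coupling constraints are allowed. Without coupling constraints $S$ is connected [2], although such constraints can be removed, under suitable assumptions, if only the optimal solutions are to be kept [7,15]. Bilevel programming is NP-hard with one leader variable [15]. It is polynomial for a fixed number of follower variables, but W[P]-complete in that parameter [3]. These results give no unconditional bound on the size of a reformulation, in the sense familiar from extended formulations of polytopes [17], and we know of no earlier bound of that kind.

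In Section 2 we construct the efficient sets used in the paper. We also show that, for $n\ge3$, the follower needs $n$ variables in the worst case, however many leader variables and constraints are used.

In Section 3 we treat reformulations with a continuous lifting. For $n\ge3$, every efficient set in $R^n$ has one with $n_1$ leader and $n_2$ follower variables if and only if

$$n_1\ge n-1,\qquad n_2\ge n,\qquad n_1+n_2\ge 2n. \tag{1.5}$$

Thus the number of variables in (1.4) is exactly optimal in this class, even if the number of constraints is unrestricted.

In Section 4 we drop the lifting. Two auxiliary variables then suffice for bounded $P$, but exponentially many constraints may be required. We give problems with $n=3\ell+1$ variables and $k=\ell h+1$ criteria, where $h\ge3$, for which the least number of constraints with $q$ auxiliary variables, $2\le q\le2\ell+1$, is

$$h^{\ell/\lfloor q/2\rfloor}$$

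up to a factor $O(k^4)$. Consequently, a general reformulation of polynomial size needs linearly many auxiliary variables.

All the bounds concern reformulations in the sense of (1.3). They do not apply to reductions that preserve only the optimum for one given $d$.

## 2. Bilevel feasible sets and conical efficient sets

Consider a problem (1.2) with $S\neq\emptyset$. Let $Q$ be the polyhedron of all $(u,v)$ satisfying its constraints, and let $U$ be the projection of $Q$ onto the space of $u$. Dual feasibility does not depend on $u$, so the optimal set $Y(u)$ of (1.2) is nonempty for every $u\in U$. The optimal value $\varphi(u)$ is concave and piecewise linear on $U$. By [12], there is a constant $\Lambda$ such that

$$\operatorname{dist}(v,Y(u'))\le\Lambda\|u-u'\|\quad\text{for all }u,u'\in U,\ v\in Y(u). \tag{2.1}$$

For $W\subseteq U$, let $S_W=\{(u,v)\in S\mid u\in W\}$. We record a standard consequence of (2.1).

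**Proposition 2.1:** *The sets $S_W$ and $W$ are homotopy equivalent. If $W$ is dense in $U$, then $S_W$ is dense in $S$.*

**Proof:** Let $v(u)$ be the point of least Euclidean norm in $Y(u)$. If $u^j\to u$ in $U$, then (2.1) shows that $\limsup\|v(u^j)\|\le\|v(u)\|$ and that every cluster point of $v(u^j)$ lies in $Y(u)$. Hence $v(\cdot)$ is continuous. Since each $Y(u)$ is convex, $S_W$ deformation retracts along segments onto the graph of $v(\cdot)$ over $W$. The density statement follows directly from (2.1). ∎

We now turn to the multicriteria side. Let $K\subseteq R^n$ be a polyhedral cone. Let $g_1,\dots,g_k$ be linear functions that are nonnegative on $K$ and whose sum $g$ is positive on $K\setminus\{0\}$. In each face $F$ of $K$ that contains a point where all $g_j$ are positive, fix such a point $\delta_F$. Choose $0<\eta<1/k$ so small that $\eta g(\delta_F)<g_j(\delta_F)$ for all these $F$ and all $j$. Consider

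$$\max\ \big(\eta g(x)-g_j(x)\big)_{j=1}^k\ \text{ s.t. }\ x\in K,\ \ g(x)\le1. \tag{2.2}$$

**Proposition 2.2:** *A feasible point $x$ of (2.2) is efficient if and only if $g_j(x)=0$ for some $j$.*

**Proof:** The sum of the criteria is $-(1-k\eta)g$. Suppose that $g_j(x)=0$ and that a feasible $x'$ is at least as good as $x$ in every criterion. Summing gives $g(x')\le g(x)$. Criterion $j$ gives $\eta(g(x')-g(x))\ge g_j(x')\ge0$. Hence the sum of the criteria is unchanged, and so is each criterion.

Suppose next that all $g_j(x)$ are positive, and let $F$ be the smallest face of $K$ containing $x$. For small $\rho>0$, the point $x-\rho\delta_F$ is feasible and is better than $x$ in every criterion. ∎

For a first application, let $n\ge3$ and $h\ge3$, and put

$$p^i=(1,i,\dots,i^{n-1})^T,\qquad g_j(x)=j^2x_1-2jx_2+x_3\qquad(i,j=1,\dots,h). \tag{2.3}$$

Let $K$ be generated by the $p^i$. Since $g_j(p^i)=(i-j)^2$, the efficient set of (2.2) is a *star*: it consists of $h$ segments that leave the origin in the directions $p^1,\dots,p^h$.

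**Corollary 2.1:** *For $n\ge3$, every reformulation of the star with $h=n+2$ has $n_2\ge n$.*

**Proof:** If $n_2<n$, choose $a\ne0$ with $a^TT_2=0$. The number $a^Tp^i$ is a nonzero polynomial in $i$ of degree less than $n$, so it is nonzero for at least three indices. After changing the sign of $a$ if necessary, it is positive for at least two. Hence $\{x\in E\mid a^Tx>0\}$ is disconnected. But this set equals $\pi(S_W)$ for the convex set $W=\{u\in U\mid a^T(\pi_0+T_1u)>0\}$, which contradicts Proposition 2.1. ∎

## 3. Reformulations with a continuous lifting

One variable in (1.4) can be moved from the leader to the follower. This is a routine use of the scalarizations of Pascoletti and Serafini [13] and Wierzbicki [16].

**Proposition 3.1:** *Every nonempty efficient set of a problem (1.1) has a reformulation with $n_1=n-1$, $n_2=n+1$, at most $m+k$ constraints, and a linear lifting.*

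**Proof:** If there is no $\delta$ with $C\delta\ge0$ and $C\delta\ne0$, then $E=P$, and a follower with zero objective suffices. Otherwise fix such a $\delta$ and an $(n-1)$-dimensional subspace $H$ that does not contain it. The leader chooses $u\in H$, and the follower solves

$$\max_{x,\tau}\ N\tau+e^TCx\ \text{ s.t. }\ x\in P,\ \ Cx\ge C(u+\tau\delta).$$

Every optimal $x$ is efficient, because a dominating point would be feasible with the same $\tau$ and would have a larger objective value.

By [9], every efficient point maximizes $\lambda^TCx$ over $P$ for some $\lambda>0$. Finitely many such vectors suffice, since $P$ has finitely many faces. For a sufficiently large $N$, each of them can be scaled so that $\mu=\lambda-e$ satisfies $\mu\ge0$ and $\mu^TC\delta=N$.

Let $x\in E$, take a corresponding $\lambda$, and write $x=u+\tau\delta$ with $u\in H$. Every $(x',\tau')$ feasible for this $u$ satisfies

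$$N\tau'+e^TCx'\le\lambda^TCx'-\mu^TCu\le\lambda^TCx-\mu^TCu=N\tau+e^TCx.$$

Thus $(x,\tau)$ is optimal, and $x\mapsto(u,x,\tau)$ is a linear lifting. ∎

We next construct an example that allows no further improvement. Let $n\ge3$, and take an $(n-1)$-simplex in the hyperplane $x_n=1$. Choose open balls around its vertices so small that any $n$ points, one from each ball, are linearly independent. Every nonzero linear function then has a constant nonzero sign on at least one ball.

In each ball, cut off a vertex of the current polytope four times in succession. Make each cut so shallow that the new facet lies in the ball and no facet disappears. The resulting polytope has $5n$ facets. Let $K$ be the cone over it, with facet inequalities $f_i(x)\ge0$.

Apply Proposition 2.2 to the functions $f_i+f_j$, $i<j$, and call the efficient set $E_n$. The problem has $5n+1$ constraints and $\binom{5n}{2}$ criteria. Let $\Pi=\{x\in K\mid g(x)=1\}$. This polytope has dimension $n-1$, and we call its faces of dimension $n-3$ ridges. If $\Gamma$ is the union of the ridges, then

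$$E_n=\{\rho x\mid x\in\Gamma,\ 0\le\rho\le1\}.$$

The construction gives the following property.

> (∗) For every $a\neq0$, one of the functions $a^Tx$ and $-a^Tx$ is positive on four entire facets of $\Pi$.

A convex set covered by finitely many hyperplanes lies in one of them. Therefore every convex subset of $E_n$ lies in the cone over a single ridge.

In the next two proofs, $\psi$ is a continuous lifting, $\xi(x)$ is the leader's part of $\psi(x)$, and $u^0=\xi(0)$.

The first proof uses Borsuk's theorem: an odd continuous map from the unit sphere of $R^r$ to $R^r\setminus\{0\}$ is not homotopic to a constant. The homotopy is adapted from the classical proof of invariance of domain [4, §4].

**Proposition 3.2:** *Every reformulation of $E_n$ with a continuous lifting has $n_1\ge n-1$.*

**Proof:** Suppose that $n_1\le n-2$, and regard $\xi$ as a map into $R^{n-2}$. All points $x$ with $\xi(x)=u$ belong to the convex subset $\pi(\{u\}\times Y(u))$ of $E_n$. Hence each fibre of $\xi$ lies in the cone over one ridge. Let $\Gamma_0$ be such a ridge for the fibre over $u^0$.

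Applying (∗) to an $f_i$ that vanishes on $\Gamma_0$, we find a facet $\Phi$ disjoint from $\Gamma_0$. In the same way we find a facet disjoint from $\Phi$. That facet contains at least two ridges, so there is a ridge $\Gamma_1\ne\Gamma_0$ disjoint from $\Phi$.

Fix a relative interior point of $\Phi$. For $x\in\partial\Phi$, let $x^*$ be the other end of the chord from $x$ through this point. Radial projection identifies $\partial\Phi$ with the unit sphere of $R^{n-2}$, and it identifies $x\mapsto x^*$ with the antipodal map. Define

$$H_\rho(x)=\xi(x)-\xi(\rho x^*)\qquad(x\in\partial\Phi,\ 0\le\rho\le1).$$

For $\rho>0$ this vector is nonzero, because no ridge contains both $x$ and $x^*$. For $\rho=0$ it is nonzero because $x\notin\Gamma_0$. The map $H_1$ is odd. Hence $H_0=\xi-u^0$ is not homotopic to a constant as a map from $\partial\Phi$ to $R^{n-2}\setminus\{0\}$. The same holds for $\xi-u$ whenever $u$ is close to $u^0$.

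The set $\Delta=\{\rho x\mid x\in\partial\Phi,\ 0\le\rho\le1\}\subseteq E_n$ is contractible, so each of these maps $\xi-u$ has a zero in $\Delta$. Thus $\xi(\Delta)$ contains a neighbourhood of $u^0$.

Let $x$ be a small positive multiple of a relative interior point of $\Gamma_1$. By continuity, $\xi(x)=\xi(x')$ for some $x'\in\Delta$. The only ridge whose cone contains $x$ is $\Gamma_1$, so $x'$ also lies in the cone over $\Gamma_1$. Since $\Gamma_1\cap\Phi=\emptyset$, we get $x'=0$. Then $\xi(x)=u^0$, which puts $x$ in the cone over $\Gamma_0$. This is a contradiction. ∎

The second proof rests on the following observation. If the follower has at most $n$ variables, some nonzero linear function of $x$ is a concave function of the leader's decision. This restricts the topology of $E_n$ on each side of a hyperplane. We use reduced homology $\tilde H$ with coefficients modulo 2; see [6] for this and for Alexander duality.

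**Proposition 3.3:** *Every reformulation of $E_n$ with a continuous lifting has $n_2\ge n$. If $n_2=n$, then $n_1\ge n$.*

**Proof:** The set $E_n\setminus\{0\}$ deformation retracts onto $\Gamma$, a cell complex of dimension $n-3$. A cellular $(n-3)$-cycle is therefore homologous to zero only if it is the zero chain. For every nonempty proper collection of facets of $\Pi$, some ridge lies in exactly one member. Hence the boundaries of any four facets $\Phi_1,\dots,\Phi_4$ are linearly independent in $\tilde H_{n-3}(E_n\setminus\{0\})$.

Let $W\subseteq U$ and $0<\rho\le1$. We claim that

$$0\notin\pi(S_W)\ \text{ and }\ \xi(\rho\,\partial\Phi_i)\subseteq W\ (i=1,\dots,4)\quad\Longrightarrow\quad\dim\tilde H_{n-3}(W)\ge4. \tag{3.1}$$

Indeed, $\psi$ maps the four cycles $\rho\,\partial\Phi_i$ into $S_W$, and $\pi:S_W\to E_n\setminus\{0\}$ maps their images back to the original cycles. The images are thus independent in $\tilde H_{n-3}(S_W)$, and Proposition 2.1 gives (3.1).

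Assume now that $n_2\le n$. We choose $a\ne0$ and a concave piecewise linear function $\theta$ on $U$ such that

$$a^T\pi(u,v)=\theta(u)\quad\text{for all }(u,v)\in S. \tag{3.2}$$

If $T_2$ has rank less than $n$, take any $a\ne0$ with $a^TT_2=0$. In this case $\theta$ is affine. Otherwise $T_2$ is invertible, and we define

$$a^T=c^TT_2^{-1},\qquad\theta(u)=a^T(\pi_0+T_1u)+\varphi(u).$$

Here $a\ne0$, since $c=0$ would make $S$, and hence $E_n$, convex. In both cases $\theta(\xi(x))=a^Tx$ on $E_n$, and in particular $\theta(u^0)=0$.

The set $\{u\in U\mid\theta(u)>0\}$ is convex. By (3.1) and (3.2), the function $a^Tx$ cannot be positive on four facets. By (∗), it is negative on four facets. If $\theta$ were affine, the convex set $\{u\in U\mid\theta(u)<0\}$ would contradict (3.1) as well. So $T_2$ has rank $n$, and $n_2=n$.

Suppose finally that $n_1\le n-1$, and regard $U$ as a subset of $R^{n-1}$. Let $X$ and $Z\subseteq X$ be the tangent cones at $u^0$ of the polyhedra $U$ and $\{u\in U\mid\theta(u)\ge0\}$. For a small open ball $B$ around the origin, put

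$$W=\{u\in U\cap(u^0+B)\mid\theta(u)<0\}=u^0+\big((X\setminus Z)\cap B\big).$$

Since $\xi$ is continuous at $0$, implication (3.1) applies with a small $\rho$ to the four facets on which $a^Tx$ is negative. Hence $\dim\tilde H_{n-3}(W)\ge4$.

On the other hand, $W$ is homotopy equivalent to $\Sigma\cap(X\setminus Z)$, where $\Sigma$ is the unit sphere of dimension $n-2$. The complement of this set in $\Sigma$ is the union of $\Sigma\setminus X$ and $\Sigma\cap Z$. The set $\Sigma\setminus X$ is a union of open hemispheres, and two such hemispheres meet unless they are opposite. Any two points of $\Sigma\cap Z$ that are not antipodal are joined by an arc in $\Sigma\cap Z$. Each of the two sets therefore has at most two components, and their union has at most four.

Alexander duality applies, because all these sets are unions of open simplices of one triangulation of $\Sigma$. It gives $\dim\tilde H_{n-3}(W)\le3$, a contradiction. ∎

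**Corollary 3.1:** *For $n\ge3$ and nonnegative integers $n_1,n_2$, the following are equivalent:*

*(a) Every nonempty efficient set in $R^n$ has a reformulation with $n_1$ leader variables, $n_2$ follower variables and a linear lifting.*

*(b) The set $E_n$ has a reformulation with these numbers of variables and a continuous lifting.*

*(c) The inequalities (1.5) hold.*

**Proof:** Clearly (a) implies (b). Propositions 3.2 and 3.3 show that (b) implies (c). If (c) holds, add unused variables to (1.4) or to the reformulation of Proposition 3.1. ∎

The absence of coupling constraints is essential. Let the leader choose $x\in P$, and let the follower maximize $\tau$ subject to $\tau\le g_j(x)$ for all $j$. The single coupling constraint $\tau\le0$ then describes $E_n$ with $n+1$ variables.

## 4. The trade-off between auxiliary variables and constraints

From now on no lifting is required. We begin with an upper bound, in which the alternatives of a disjunction are indexed along a parabola. A related encoding is used for mixed-integer formulations in [8].

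Let $P\subseteq R^n$ be a polytope given by $m$ inequalities. For $j=1,\dots,t$, let $f_{j,1},\dots,f_{j,N_j}$, with $N_j\ge2$, be affine functions with values in $[0,1]$ on $P$. Assume that, for every choice of indices $i_j<N_j$, the $2t$ functions $f_{j,i_j},f_{j,i_j+1}$ have a common zero in $P$. Let the leader choose $u\in R^t$, and let the follower solve

$$\max_{x,\tau}\ -\sum_{j=1}^t\tau_j\ \text{ s.t. }\ x\in P,\quad \tau_j\ge2iu_j-i^2+f_{j,i}(x)\ \text{ for all }j,i. \tag{4.1}$$

This problem has $2t$ auxiliary variables and $m+\sum_jN_j$ constraints.

**Proposition 4.1:** *The projection of the bilevel feasible set of (4.1) onto the space of $x$ is*

$$\{x\in P\mid\min_if_{j,i}(x)=0\ \text{ for every }j\}.$$

**Proof:** Fix $u$, and let $d_j=\min_i(u_j-i)^2$. The constraints on $\tau_j$ read

$$\tau_j\ge u_j^2-(u_j-i)^2+f_{j,i}(x).$$

Hence $\tau_j\ge u_j^2-d_j$, and equality forces $f_{j,i}(x)=0$ for some $i$.

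Choose $i_j<N_j$ so that $[i_j,i_j+1]$ contains $u_j$ or, if there is no such interval, is nearest to it. Every index $i\notin\{i_j,i_j+1\}$ has $(u_j-i)^2\ge d_j+1$. A common zero of the functions $f_{j,i_j},f_{j,i_j+1}$ is therefore feasible with $\tau_j=u_j^2-d_j$ for all $j$. So every optimal solution attains all these lower bounds, and its $x$ belongs to the stated set.

Conversely, if $x\in P$ and $f_{j,i_j}(x)=0$ for some indices $i_j\le N_j$, then $x$ together with $\tau_j=i_j^2$ is optimal for $u_j=i_j$. ∎

**Corollary 4.1:** *If $P$ is bounded and (1.1) has $N$ maximal efficient faces, then $E$ has a reformulation with two auxiliary variables and at most $m+2N$ constraints.*

**Proof:** The set $E$ is a union of faces of $P$ by [9], and it is connected by (1.4) and Proposition 2.1. Traverse a spanning tree of the intersection graph of the maximal efficient faces. This lists them in a sequence of length between $2$ and $2N$, with repetitions allowed, in which consecutive faces meet. Each face is the zero set in $P$ of an affine function with values in $[0,1]$ on $P$. Apply Proposition 4.1 with $t=1$. ∎

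For the lower bound we use a product of stars with one extra segment attached. Fix $\ell\ge1$ and $h\ge3$. Let $K$, $p^i$, $g_i$ and $g$ be the data of the star (2.3) in $R^3$, and denote this star by $\Omega$. The cone $K$ has $h$ facets. In (2.2) we may take $\eta=1/(2h^3)$, because every sum $\delta$ of two distinct generators has $g_i(\delta)\ge1$ and $g(\delta)<2h^3$.

The variables are $x=(x_0,x^1,\dots,x^\ell)$, where $x_0\in R$ and $x^j\in R^3$. The constraints are

$$0\le x_0\le1,\qquad x^j\in K,\quad g(x^j)\le1\qquad(j=1,\dots,\ell), \tag{4.2}$$

and the criteria to be maximized are

$$C_0(x)=x_0-\sum_jg(x^j),\qquad C_{ji}(x)=\eta g(x^j)-g_i(x^j)-x_0, \tag{4.3}$$

for $j=1,\dots,\ell$ and $i=1,\dots,h$. Thus $n=3\ell+1$, $m=\ell(h+1)+2$ and $k=\ell h+1$.

**Proposition 4.2:** *The efficient set of (4.2)-(4.3) is*

$$E_{\ell,h}=\big(\{0\}\times\Omega^\ell\big)\cup\big([0,1]\times\{0\}\big).$$

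**Proof:** Let $x\in E_{\ell,h}$, and let a feasible $\bar x$ be at least as good in every criterion. Suppose first that $x_0=0$. Each $x^j$ is efficient for (2.2), which forces $\bar x_0=0$ and $C_{ji}(\bar x)=C_{ji}(x)$ for all $j,i$. Summing over $i$ gives $g(\bar x^j)=g(x^j)$, so $C_0$ is unchanged too. Suppose next that all $x^j$ vanish. Summing the criteria $C_{1i}$ gives $\bar x_0\le x_0$, and then $C_0$ gives $\bar x=x$. In both cases $x$ is efficient.

Now let $x\notin E_{\ell,h}$ be feasible. If $x_0=0$, some $x^j$ is dominated in (2.2). Replacing it by a dominating point lowers $g(x^j)$, so it also raises $C_0$. If $x_0>0$, then $G=\sum_jg(x^j)$ is positive. For a small $\rho>0$, multiply every $x^j$ by $1-\rho$ and decrease $x_0$ by $\rho\eta G$. No $C_{ji}$ decreases, and $C_0$ increases by $\rho(1-\eta)G$. In both cases $x$ is dominated. ∎

We also need a count of simplicial cones. Its proof is a dual form of Seidel's argument for the asymptotic upper bound theorem [14]. The cones need not meet in common faces, which matters for our application.

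**Proposition 4.3:** *Let $\alpha_1,\dots,\alpha_M$ span a space $V$ of dimension at most $q$. Consider a family of bases of $V$ chosen from these vectors. If the cones they generate have pairwise disjoint interiors in $V$, then the family has at most $2(M+1)^{\lfloor q/2\rfloor}$ members.*

**Proof:** Choose $\omega\in V$ with no zero coordinate in any of the bases. For each basis, choose a sign $s$ such that $s\omega$ has at most $\lfloor q/2\rfloor$ negative coordinates in that basis. Let $I\subseteq\{1,\dots,M\}$ be the set of their indices. For all small $\rho>0$, the vector

$$\sum_{i\in I}\alpha_i+\rho s\omega$$

lies in the interior of the cone of the basis. The pair $(s,I)$ therefore determines the basis, and there are at most $2(M+1)^{\lfloor q/2\rfloor}$ such pairs. ∎

The product $\Omega^\ell$ consists of $h^\ell$ boxes. In the next proof we show that each box is determined by a short label and a basis, and that the bases sharing a label satisfy the hypothesis of Proposition 4.3.

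**Proposition 4.4:** *If a reformulation of $E_{\ell,h}$ has $q$ auxiliary variables and $M$ constraints, then*

$$h^\ell\le2\,k^{q+1}(M+1)^{\lfloor q/2\rfloor},\qquad\text{where }k=\ell h+1. \tag{4.4}$$

**Proof:** The set $E=E_{\ell,h}$ affinely spans $R^n$. Hence $\pi$ is onto, and its fibres have dimension $q$.

*Step 1: the leader has few degrees of freedom.* We show that $\dim U\le q+1$. Let $A$ be the projection of the affine space $\pi^{-1}(0)$ onto the space of $u$, so that $\dim A\le q$. If $\dim U\ge q+2$, then $W=U\setminus A$ is connected and dense in $U$. By Proposition 2.1, $\pi(S_W)$ is a connected dense subset of $E\setminus\{0\}$. This is impossible, because $E\setminus\{0\}$ is disconnected.

*Step 2: faces associated with feasible points.* Let $\kappa(u,v)=(u,c^Tv)$. For $z\in Q$, let $D(z)$ be the smallest face of the polyhedron $\kappa(Q)$ containing $\kappa(z)$. Then $F(z)=Q\cap\kappa^{-1}(D(z))$ is a face of $Q$ containing $z$.

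The function $(u,\zeta)\mapsto\varphi(u)-\zeta$ is concave and nonnegative on $\kappa(Q)$. If $z\in S$, it vanishes at the relative interior point $\kappa(z)$ of $D(z)$, and hence on all of $D(z)$. Thus $D(z)$ lies in the graph of $\varphi$, and

$$F(z)\subseteq S,\qquad\dim D(z)\le q+1\qquad\text{for all }z\in S. \tag{4.5}$$

*Step 3: a basis and a label for each box.* Choose affine coordinates $z=(x,w)$, with $w\in R^q$, in which $\pi(z)=x$. Write the constraints of $Q$ as

$$\alpha_\nu^Tw\le\beta_\nu(x)\qquad(\nu=1,\dots,M),$$

with affine functions $\beta_\nu$. Let $V$ be the span of the $\alpha_\nu$, and let $Q_x=\{w\in V\mid(x,w)\in Q\}$. This polyhedron contains no line. For a set $B$ of indices whose vectors form a basis of $V$, let $w_B(x)\in V$ be the point where the constraints in $B$ are tight. It depends affinely on $x$.

For each $x\in E$ there is a $B$ with $(x,w_B(x))\in S$. To see this, take $z=(x,w)\in S$. Projecting $w$ orthogonally onto $V$ changes no slack, so the point stays in $F(z)$. Thus $F(z)$ cuts out a nonempty face of $Q_x$. This face contains a vertex, and (4.5) applies.

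For $\sigma\in\{1,\dots,h\}^\ell$, a small $\varepsilon>0$ and $0\le i\le\ell$, put

$$x(\sigma,i)=(0,\ \varepsilon p^{\sigma_1},\ \varepsilon^2p^{\sigma_2},\dots,\varepsilon^ip^{\sigma_i},\ 0,\dots,0)\in E.$$

Fix a description of $\kappa(Q)$ by finitely many inequalities. Let $\mathcal F$ consist of their slack functions composed with $\kappa$, together with the slack functions of $Q$. For $f\in\mathcal F$ and any $B$ and $\sigma$,

$$f\big(x(\sigma,i),w_B(x(\sigma,i))\big)=r_0+r_1\varepsilon+\dots+r_i\varepsilon^i,$$

where $r_0,\dots,r_\ell$ depend only on $f$, $B$ and $\sigma$. There are finitely many such polynomials. Fix $\varepsilon$ so small that each nonzero one has the sign of its first nonzero coefficient.

Now choose for each $\sigma$ a basis $B(\sigma)$ such that the last of the points

$$z_i=\big(x(\sigma,i),\,w_{B(\sigma)}(x(\sigma,i))\big),\qquad i=0,\dots,\ell,$$

belongs to $S$. By the choice of $\varepsilon$, the inequality $f(z_\ell)\ge0$ implies $f(z_i)\ge0$ for all $i$, and $f(z_i)=0$ implies $f(z_{i-1})=0$. Hence all $z_i$ lie in $Q$, and

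$$D(z_0)\subseteq D(z_1)\subseteq\dots\subseteq D(z_\ell).$$

By (4.5), all $z_i$ lie in $S$, and at most $q+1$ of these inclusions are strict. Define the *label* of $\sigma$ to be the set of pairs $(i,\sigma_i)$ with $D(z_{i-1})\ne D(z_i)$. There are at most $(\ell h+1)^{q+1}=k^{q+1}$ labels.

*Step 4: boxes with the same label.* Let $\sigma\ne\sigma'$ have the same label, and let $z_i$ and $z'_i$ be their points. Suppose that a vector $\gamma$ lies in the interiors of the cones of both $B(\sigma)$ and $B(\sigma')$.

Let $i$ be the first index with $\sigma_i\ne\sigma'_i$, and put $x=x(\sigma,i-1)=x(\sigma',i-1)$. The point $w_{B(\sigma)}(x)$ belongs to $Q_x$, and $\gamma$ is a combination of the basis vectors with positive coefficients. This point is therefore the unique maximizer of $\gamma^Tw$ over $Q_x$. The same is true of $w_{B(\sigma')}(x)$. Hence $z_{i-1}=z'_{i-1}$.

Since $\sigma_i\ne\sigma'_i$, the index $i$ does not occur in the common label. Therefore

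$$D(z_i)=D(z_{i-1})=D(z'_i),$$

and both $z_i$ and $z'_i$ lie in the convex set $F(z_{i-1})\subseteq S$. The midpoint of $x(\sigma,i)$ and $x(\sigma',i)$ then belongs to $E$. But its $i$-th block is $\varepsilon^i(p^{\sigma_i}+p^{\sigma'_i})/2$, which is not in $\Omega$. This contradiction shows that the two cones have disjoint interiors.

By Proposition 4.3, each label belongs to at most $2(M+1)^{\lfloor q/2\rfloor}$ sequences $\sigma$. Summing over the labels gives (4.4). ∎

**Corollary 4.2:** *Let $2\le q\le2\ell+1$, $t=\lfloor q/2\rfloor$ and $k=\ell h+1$. The least number $M_q$ of constraints in a reformulation of $E_{\ell,h}$ with at most $q$ auxiliary variables satisfies*

$$\frac{h^{\ell/t}}{2k^4}-1\ \le\ M_q\ \le\ 2k\,h^{\ell/t}.$$

*If $h^\ell>2k^2$, there is no reformulation with fewer than two auxiliary variables.*

**Proof:** The lower bound follows from (4.4) and $q+1\le4t$. The last statement is (4.4) for at most one auxiliary variable.

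For the upper bound, split $\{1,\dots,\ell\}$ into $t$ nonempty groups of size at most $\lceil\ell/t\rceil$. For a group $I$, take the functions

$$x_0+\sum_{j\in I}g_{\sigma_j}(x^j)\quad\big(\sigma\in\{1,\dots,h\}^I\big)\qquad\text{and}\qquad\sum_{j\in I}g(x^j),$$

scaled to have values in $[0,1]$ on (4.2). All of them vanish at the origin. A feasible point is a zero of some function from every group exactly when it lies in $E_{\ell,h}$. Proposition 4.1 therefore gives

$$M_q\le\ell(h+1)+2+t\big(h^{\lceil\ell/t\rceil}+1\big)\le2k+k\,h^{\ell/t}\le2k\,h^{\ell/t}.\qquad∎$$

In particular, the number two in Corollary 4.1 cannot be lowered. For $h=3$, the problem has $n$ criteria and fewer than $2n$ constraints, and

$$\log_3M_q=\frac{n-1}{3\lfloor q/2\rfloor}+O(\log n)$$

uniformly over the stated range of $q$. Letting $h$ grow instead gives a linear lower bound on the number of auxiliary variables.

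**Corollary 4.3:** *Let $n=3\ell+1$ and $s\ge1$. Suppose that every problem (1.1) with $n$ variables, rational data of encoding length $L$, and a nonempty bounded $P$ has a reformulation with at most $q$ auxiliary variables and $O(L^s)$ constraints. Here $q$ and the implied constant may depend on $n$. Then*

$$q\ge\frac{2(n-4)}{3(s+2)}.$$

**Proof:** For fixed $\ell$, problem (4.2)-(4.3) has encoding length $O(h\log h)$. Taking logarithms in (4.4) and letting $h\to\infty$ gives $\ell\le q+1+sq/2$. ∎

Other values of $n$ are covered by adding at most two variables fixed at zero, which changes the bound by a constant. Since (1.4) has $n$ auxiliary variables and $2m+k$ constraints, the linear order in Corollary 4.3 is optimal. We have not determined the best constant factor when no lifting is required.

## References

[1] A. Basu, C.T. Ryan and S. Sankaranarayanan, "Mixed-integer bilevel representability", *Mathematical Programming* **185**, 163-197 (2021).

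[2] H.P. Benson, "On the structure and properties of a linear multilevel programming problem", *Journal of Optimization Theory and Applications* **60**, 353-373 (1989).

[3] C. Buchheim and L.T. Duer, "Parameterized complexity of bilevel linear optimization", arXiv:2612.28938 (2026).

[4] K. Deimling, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

[5] J. Fülöp, "On the equivalency between a linear bilevel programming problem and linear optimization over the efficient set", Working Paper 93-1, Laboratory of Operations Research and Decision Systems, Computer and Automation Institute, Hungarian Academy of Sciences, Budapest, 1993.

[6] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[7] D. Henke, H. Lefebvre, M. Schmidt and J. Thürauf, "On coupling constraints in linear bilevel optimization", *Optimization Letters* **19** (2025); arXiv:2402.12191.

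[8] J. Huchette and J.P. Vielma, "A mixed-integer branching approach for very small formulations of disjunctive constraints", preprint (2017).

[9] H. Isermann, "Proper efficiency and the linear vector maximum problem", *Operations Research* **22**, 189-191 (1974).

[10] A. Löhne, "Fülöp's equivalence between a linear bilevel programming problem and linear optimization over the efficient set revisited", conference abstract, EUROPT (2015).

[11] A. Löhne and B. Weißing, "Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming", *Mathematical Methods of Operations Research* **84**, 411-426 (2016).

[12] O.L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems", *SIAM Journal on Control and Optimization* **25**, 583-595 (1987).

[13] A. Pascoletti and P. Serafini, "Scalarizing vector optimization problems", *Journal of Optimization Theory and Applications* **42**, 499-524 (1984).

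[14] R. Seidel, "The upper bound theorem for polytopes: an easy proof of its asymptotic version", *Computational Geometry* **5**, 115-116 (1995).

[15] N. Sugishita and M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable", arXiv:2510.21126 (2025).

[16] A.P. Wierzbicki, "The use of reference objectives in multiobjective optimization", in G. Fandel and T. Gal (eds.), *Multiple Criteria Decision Making Theory and Application*, Springer, Berlin, 468-486 (1980).

[17] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences* **43**, 441-466 (1991).
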